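\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnp}{\mathbb{R}^{n\times p}}
\newcommand{\St}{\mathrm{St}(p,n)}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\meas}{meas}

\title{Sharp convergence rates for the landing flow\\ on the Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The landing flow minimizes a function over the Stiefel manifold along paths that need not be feasible. Its vector field is known to tend to zero along trajectories, and to reach norm $\epsilon$ within time $O(\epsilon^{-2})$. We determine the exact worst-case order of this time for every Stiefel manifold and every degree of smoothness $r\ge2$ of the objective. If $d$ is the dimension of the manifold, the order is $\epsilon^{-2}$ for $r<d$, it is $\epsilon^{-2}\log^{-d}(1/\epsilon)$ for $r=d$, and it is $\epsilon^{-1-(d-1)/(r-1)}$ for $r>d$. In particular, the time is at most $\epsilon^{-1-o(1)}$ for every $C^\infty$ objective. The upper bounds hold for all full-rank initial points and all penalty parameters, and they use no convexity, analyticity or {\L}ojasiewicz inequality. The same orders are sharp for the landing algorithm with a small constant step. The case $r=d$ rests on a quantitative Sard theorem at the critical smoothness.
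\end{abstract}

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{eq:problem}
\min_{X\in\Rnp} f(X)\qquad\text{subject to}\qquad X^\top X=I_p,
\end{equation}
where $1\le p\le n$ and $n\ge2$. The feasible set is the Stiefel manifold $\St$, a compact manifold of dimension
\[
d:=np-p(p+1)/2 .
\]
Eigenvalue problems, Procrustes problems and electronic structure models have this form. The classical methods keep every iterate on the manifold by means of a retraction \citep{EAS98,AMS08}.

The landing flow $\dot X=-\Lambda(X)$ avoids retractions by reaching the manifold only in the limit. It was introduced by \citet{AP22} for $p=n$ and by \citet{GVAA22} for $p\le n$. The main theorem of the latter paper says that, if $\nabla f$ is locally Lipschitz, then every trajectory with a full-rank initial point approaches the set of critical points of~\eqref{eq:problem}. Equivalently, $\Lambda(X(t))\to0$.

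\citet[Theorem~2]{STMM23} made this quantitative, for general equality constraints: a point with $\norm{\Lambda}\le\epsilon$ is reached within time $O(\epsilon^{-2})$. They and \citet{AVGA24} proved the same order for the discretized flow started near the manifold. It is also the order of the recent proximal landing methods of \citet{CHGG26}. Stronger conclusions are available under a Polyak--{\L}ojasiewicz inequality \citep{SCGS24} or a Kurdyka--{\L}ojasiewicz inequality \citep{CHGG26}, but neither inequality follows from smoothness. Without them, the order $\epsilon^{-2}$ is usually regarded as optimal, in view of the lower bounds of \citet{CGT10} and \citet{CDHS20}. Those examples, however, need an unbounded domain or a dimension that grows with $1/\epsilon$. They do not apply to a fixed Stiefel manifold.

In this paper, we find the true order. Suppose that the restriction of $f$ to $\St$ has smoothness $r\ge2$ on the H\"older scale, where $r=2$ means a Lipschitz gradient. Put
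\begin{equation}\label{eq:T}
T_r(\epsilon):=
\begin{cases}
\epsilon^{-2}, & r<d,\\[2pt]
\epsilon^{-2}\,\bigl(\log\frac1\epsilon\bigr)^{-d}, & r=d,\\[2pt]
\epsilon^{-1-\frac{d-1}{r-1}}, & r>d.
\end{cases}
\end{equation}
We prove that the \emph{total} time during which $\norm{\Lambda(X(t))}\ge\epsilon$ is $O(T_r(\epsilon))$ (Theorem~\ref{thm:upper}). We also construct objectives for which the \emph{first} time at which $\norm{\Lambda(X(t))}<\epsilon$ is $\Omega(T_r(\epsilon))$, on an open set of initial points (Theorem~\ref{thm:lower}). The case $r=2$ contains the convergence theorem of \citet{GVAA22}, and the known order $\epsilon^{-2}$ can be improved exactly when $r\ge d$. For $C^\infty$ objectives, the bound on $\min_{s\le t}\norm{\Lambda(X(s))}$ improves from $t^{-1/2}$ to $t^{-1+o(1)}$. Both theorems also cover the landing algorithm. Our constants depend on $n$ and $p$, so there is no conflict with the dimension-free lower bounds.

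The upper bound comes from measuring the set of values that $f$ takes where its gradient is small. For $r>d$, the estimate of this set is the quantitative Sard theorem of \citet{Yom83}, which \citet{TD17} have used in optimization to bound the asymptotic bias of stochastic gradient methods. For $r=d$, Yomdin's estimate gives no decay, although the critical values form a null set by a theorem of \citet{Bat93}. We obtain the sharp logarithmic decay from a packing inequality. The lower bound develops the idea behind the example of \citet{Whi35}, a function that is not constant on an arc of critical points. To our knowledge, the estimate at $r=d$, the matching lower bounds, and the resulting rates for the landing flow are new.

After the notation in \S\ref{sec:notation}, we recall the landing flow and give a Lyapunov function for it in \S\ref{sec:landing}. Near-critical values are estimated in \S\ref{sec:sard}, and the slow objectives are built in \S\ref{sec:valley}. The convergence rates are proved in \S\ref{sec:rate}, and \S\ref{sec:conclusion} concludes.

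\section{Notation}\label{sec:notation}
We write $\Rnp_*$ for the matrices of rank $p$, $\norm{\cdot}$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm on $\R^d$, $\meas$ for Lebesgue measure, and $\D$ for the derivative. The Stiefel manifold carries the canonical metric
\[
g_Q(\xi,\zeta):=\operatorname{tr}\bigl(\xi^\top(I_n-\tfrac12QQ^\top)\zeta\bigr),
\qquad \tfrac12\norm{\xi}^2\le g_Q(\xi,\xi)\le\norm{\xi}^2 ,
\]
and $\grad$ is the gradient on $\St$ for this metric.

Let $r\ge2$ be real and $m:=\lceil r\rceil-1$. A function is of class $\mathrm{Lip}(r)$ if its partial derivatives of order at most $m$ are bounded and those of order $m$ are H\"older continuous with exponent $r-m\in(0,1]$. Its norm $\norm{\cdot}_r$ is the largest of these bounds and H\"older constants. For integer $r$, this is the class $C^{r-1,1}$, which on a compact manifold contains $C^r$. On $\St$, we fix finitely many smooth charts, each defined near $[0,1]^d$, such that the images of $[0,1]^d$ cover the manifold. We then take the largest of the norms on $[0,1]^d$.

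Fix $\kappa>1$, $L>0$ and a penalty parameter $\lambda>0$. Let
\[
\cK:=\{X\in\Rnp:\ \kappa^{-1}I_p\preceq X^\top X\preceq\kappa I_p\}.
\]
Let $\cF_r$ be the set of functions $f:\Rnp\to\R$ with locally Lipschitz gradient such that
\begin{itemize}
\item on the convex set $\{X^\top X\preceq\kappa I_p\}$, the map $\nabla f$ is bounded by $L$ and is $L$-Lipschitz;
\item $\norm{f|_{\St}}_r\le L$.
\end{itemize}
Any given $X_0\in\Rnp_*$ lies in $\cK$ if $\kappa$ is large. Any given $f$ with locally Lipschitz gradient then lies in $\cF_2$ if $L$ is large. Smoothness beyond that is required only along the manifold.

A \emph{constant} is a positive number that depends only on $n,p,r,\kappa,L,\lambda$ and the charts. The letters $c,C$ denote constants that may change from line to line. The symbols $O(\cdot)$ and $\asymp$, and the words ``small enough'', refer to such constants.

\section{Landing flow and landing curves}\label{sec:landing}
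Following \citet{GVAA22}, the landing system is
\begin{equation}\label{eq:flow}
\dot X=-\Lambda(X),\qquad \Lambda(X):=\psi(X)X+\lambda\nabla\cN(X),
\end{equation}
where
\[
\psi(X):=\nabla f(X)X^\top-X\nabla f(X)^\top,\qquad
\cN(X):=\tfrac14\norm{X^\top X-I_p}^2 .
\]
We use three facts from that paper.
\begin{itemize}
\item The matrices $\psi(X)X$ and $\nabla\cN(X)=X(X^\top X-I_p)$ are orthogonal for the Frobenius inner product.
\item For $Q\in\St$, we have $\psi(Q)Q=\grad f(Q)$. The zeros of $\Lambda$ in $\Rnp_*$ are the critical points of~\eqref{eq:problem}.
\item For $X_0\in\Rnp_*$, the solution of~\eqref{eq:flow} is unique and exists for all $t\ge0$, and each eigenvalue of $X^\top X$ moves monotonically to $1$.
\end{itemize}

The \emph{landing algorithm} with step $\eta$ is $X_{j+1}=X_j-\eta\Lambda(X_j)$. In order to treat it together with the flow, we call a locally Lipschitz curve $X:[0,\infty)\to\cK$ a \emph{$\theta$-landing curve} if
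\begin{equation}\label{eq:curve}
\norm{\dot X(t)+\Lambda(X(t))}\le\theta\,\norm{\Lambda(X(t))}\qquad\text{for almost every }t .
\end{equation}

\begin{prop}[Flow and algorithm]\label{prop:curves}
Let $f\in\cF_r$ and $X_0\in\cK$. The solution of~\eqref{eq:flow} is a $0$-landing curve. If $\eta$ is small enough, the piecewise linear curve with $X(j\eta)=X_j$ is a $C\eta$-landing curve, and $\norm{\Lambda(X(t))}\ge\frac12\norm{\Lambda(X_j)}$ for $t\in[j\eta,(j+1)\eta]$.
\end{prop}
\begin{proof}
The first claim follows from the monotonicity of the eigenvalues. For the second, let $X\in\cK$, $A:=X^\top X$ and $0\le s\le\eta$. Since $\psi(X)$ is skew-symmetric,
\[
(X-s\Lambda)^\top(X-s\Lambda)=A-2s\lambda A(A-I_p)+s^2\Lambda^\top\Lambda .
\]
For small $\eta$, the function $x\mapsto x-2s\lambda x(x-1)$ is increasing on $[\kappa^{-1},\kappa]$. It therefore maps this interval into $[\kappa^{-1},\kappa-2s\lambda\kappa(\kappa-1)]$. As $0\preceq s^2\Lambda^\top\Lambda\preceq Cs^2I_p$, we get $X-s\Lambda\in\cK$ for small $\eta$. So the curve stays in $\cK$.

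The field $\Lambda$ is $C$-Lipschitz on $\cK$. On the $j$th segment, we thus have $\norm{\Lambda(X(t))-\Lambda(X_j)}\le C\eta\norm{\Lambda(X_j)}$. The remaining claims follow once $C\eta\le\frac12$.
\end{proof}

Next we compare a landing curve with its polar factor. For $X\in\Rnp_*$, set
\[
Q(X):=X(X^\top X)^{-1/2},\qquad G(X):=\grad f(Q(X)),\qquad \Delta(X):=\norm{X^\top X-I_p}.
\]
The function $V$ below plays the part of the merit function in \citet{AVGA24}. It involves only the values of $f$ on the manifold. This is why the rates depend on $d$ and not on the ambient dimension $np$.

\begin{prop}[Lyapunov function]\label{prop:lyap}
For $f\in\cF_r$ and $X\in\cK$,
\begin{equation}\label{eq:polar}
\norm{\Lambda(X)}\asymp\norm{G(X)}+\Delta(X),\qquad
\norm{\D Q(X)[\Lambda(X)]-G(X)}\le C\Delta(X).
\end{equation}
Moreover, there is a constant $\mu$ such that $V(X):=f(Q(X))+\mu\,\cN(X)$ satisfies
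\begin{equation}\label{eq:descent}
\frac{\mathrm d}{\mathrm dt}V(X(t))\le-c\,\norm{\Lambda(X(t))}^2
\end{equation}
almost everywhere along every $\theta$-landing curve with $\theta$ small enough.
\end{prop}
\begin{proof}
Write $X=QP$ with $P=(X^\top X)^{1/2}$. Then $\norm{X-Q}=\norm{P-I_p}\le\Delta$, so
\[
\norm{\psi(X)X-G}\le C\Delta,\qquad \norm{\psi(X)Q-G}\le C\Delta .
\]
Also $\norm{\nabla\cN}\asymp\Delta$ on $\cK$, and $\norm{\Lambda}^2=\norm{\psi(X)X}^2+\lambda^2\norm{\nabla\cN}^2$. This gives the first part of~\eqref{eq:polar}.

For skew-symmetric $W$, we have $Q(e^{sW}X)=e^{sW}Q$. For small $s$, the matrix $X+s\nabla\cN(X)=Q\,(P+sP(P^2-I_p))$ has polar factor $Q$. Hence $\D Q[\Lambda]=\psi(X)Q$, which gives the second part.

It follows that
\[
\D V[\Lambda]=g_Q(G,\D Q[\Lambda])+\mu\lambda\norm{\nabla\cN}^2
\ge\tfrac12\norm{G}^2-C\norm{G}\Delta+\mu\lambda\kappa^{-1}\Delta^2 .
\]
For a large constant $\mu$, the right-hand side is at least $c\norm{\Lambda}^2$. Finally, $\norm{\nabla V}\le C(\norm G+\Delta)\le C\norm\Lambda$. The error allowed in~\eqref{eq:curve} thus changes the derivative of $V$ by at most $C\theta\norm\Lambda^2$.
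\end{proof}

\section{Near-critical values}\label{sec:sard}
By~\eqref{eq:descent}, a landing curve can move slowly for a long time only if $f$ takes many different values at points where its gradient is small. In this section we bound the measure of these values.

\subsection{A packing inequality}
Consider $M$ points of $\R^d$ that satisfy the separation condition below. Comparing volumes shows that their diameter is at least of order $M^{1/d}$. We need an additional logarithm.

\begin{prop}[Packing]\label{prop:packing}
Let $d\ge2$ and $M\ge2$. Suppose that $z_1,\dots,z_M\in\R^d$ satisfy
\[
|z_i-z_j|^d\ge|i-j|\qquad\text{for all }i,j .
\]
Then their diameter $R$ satisfies $R^d\ge c\,M(\log M)^d$, where $c$ depends only on $d$.
\end{prop}
\begin{proof}
We first extend the index $i$ to a function on $\R^d$. Put
\[
\rho(x):=\min_i|x-z_i|,\qquad \tau(x):=\min_i\bigl(i+2^{d+1}|x-z_i|^d\bigr).
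\]
Let $z_j$ be a point nearest to $x$. For every $i$, we have $|i-j|\le|z_i-z_j|^d\le2^d|x-z_i|^d$, and hence
\[
i+2^{d+1}|x-z_i|^d\ge j+2^d|x-z_i|^d .
\]
Thus $j\le\tau(x)\le j+2^{d+1}\rho(x)^d$, and any index $i$ that attains the minimum in $\tau(x)$ has $|x-z_i|^d\le2\rho(x)^d$. Consequently,
\begin{equation}\label{eq:tau}
|\tau(x)-i|\le2^{d+1}|x-z_i|^d\ \text{ for all }i,\qquad
|\nabla\tau|\le C\rho^{d-1}\ \text{ almost everywhere}.
\end{equation}

For $v\in[1,M]$ and $s>0$, let
\[
\phi_v:=|\tau-v|+\rho^d,\qquad U(v,s):=\{x\in\R^d:\phi_v(x)<s\}.
\]
The function $w:=\min\{s,\max\{2s-\phi_v,0\}\}$ is Lipschitz, has compact support, and equals $s$ on $U(v,s)$. Almost everywhere, its gradient is at most $C\rho^{d-1}$ in norm and vanishes outside $U(v,2s)$. The Sobolev inequality $\norm{w}_{L^{d/(d-1)}}\le C\norm{\nabla w}_{L^1}$ gives
\begin{equation}\label{eq:sobolev}
s\,\bigl(\meas U(v,s)\bigr)^{1-1/d}\le C\int_{U(v,2s)}\rho^{d-1}\dd x .
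\end{equation}

Define
\[
\alpha_j:=\inf_{v\in[1,M]}4^{-j}\meas U(v,4^j),\qquad j\ge0 .
\]
If $|i-v|\le\frac12$, then by~\eqref{eq:tau} the set $U(v,1)$ contains a ball of radius $c$ around $z_i$. So $\alpha_0\ge c$.

Let $J\ge1$ with $4^J\le M$, and let $v_0\in[1,M]$. Choose an interval $I\subset[1,M]$ of length $4^J/2$ that contains $v_0$. For $v\in I$ and $s=4^j$ with $0\le j<J$, we have $U(v,2s)\subset U(v_0,4^J)$. For fixed $x$, the set of $v$ with $x\in U(v,2s)$ has measure at most $4s$, and it is empty unless $\rho(x)^d<2s$. Integrating~\eqref{eq:sobolev} over $v\in I$ and dividing by $s^{2-1/d}$, we obtain
\[
4^J\alpha_j^{1-1/d}\le C\int_{U(v_0,4^J)}\bigl(4^{-j}\rho^d\bigr)^{1-1/d}\,\mathbf 1_{\{4^{-j}\rho^d<2\}}\dd x .
\]
Since $d\ge2$, the sum of the integrands over $j$ is a geometric series bounded by a constant. Summing over $j$ and taking the infimum over $v_0$ yields
\begin{equation}\label{eq:recursion}
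\alpha_J\ge c_0\sum_{j=0}^{J-1}\alpha_j^{1-1/d}
\end{equation}
for a constant $c_0$.

Choose a constant $c_1\le\alpha_0$ with $c_1^{1/d}\le c_0/(d2^d)$. We have $\sum_{j<J}(j+1)^{d-1}\ge(J+1)^d/(d2^d)$. By induction, \eqref{eq:recursion} then gives $\alpha_J\ge c_1(J+1)^d$ whenever $4^J\le M$.

For $J=\lfloor\log_4M\rfloor$, this shows that $\meas U(1,4^J)\ge cM(\log M)^d$. On the other hand, $\rho<M^{1/d}\le2R$ on this set, because $R^d\ge M-1$. So the set lies in the ball of radius $3R$ around $z_1$, and the result follows.
\end{proof}

\subsection{A quantitative Sard theorem}
We use the following result on polynomials \citep{Yom83,YC04}.

\medskip\noindent\emph{Yomdin's lemma.} Let $q$ be a polynomial of degree at most $m$ on $\R^d$, let $B$ be a ball of radius $R$, and let $\gamma>0$. Then $q(\{x\in B:|\nabla q(x)|\le\gamma\})$ is covered by at most $C(d,m)$ intervals of length $\gamma R$.
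\medskip

For $0<\ell<1$, define
\[
\sigma(\ell):=
\begin{cases}
1,& r<d,\\
(\log\frac1\ell)^{-d},& r=d,\\
\ell^{\,r-d},& r>d.
\end{cases}
\]
Comparing with~\eqref{eq:T}, we see that for small $\epsilon$,
\begin{equation}\label{eq:sigmaT}
\sigma(\ell)\asymp\epsilon^2\,T_r(\epsilon)\qquad\text{whenever}\qquad \ell^{\,r-1}\asymp\epsilon .
\end{equation}
In the next proposition, the case $r>d$ is due to Yomdin. We include his short argument because the case $r=d$ uses it too.

\begin{prop}[Measure of the near-critical values]\label{prop:sard}
Let $u:[0,1]^d\to\R$ satisfy $\norm u_r\le L$, and let $Z:=\{x:|\nabla u(x)|\le\ell^{\,r-1}\}$. For $\ell$ small enough,
\[
\meas\bigl(u(Z)+[-\ell^{\,r},\ell^{\,r}]\bigr)\le C\sigma(\ell).
\]
\end{prop}
\begin{proof}
For $r<d$, it suffices that $u$ is bounded.

Divide $[0,1]^d$ into equal cubes with side between $\ell/2$ and $\ell$. On such a cube $B$, the Taylor polynomial $q$ of degree $m$ at the center satisfies $|u-q|\le C\ell^{\,r}$ and $|\nabla u-\nabla q|\le C\ell^{\,r-1}$. Yomdin's lemma gives
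\begin{equation}\label{eq:onecube}
\meas\bigl(u(Z\cap B)+[-\ell^{\,r},\ell^{\,r}]\bigr)\le C\ell^{\,r}.
\end{equation}
There are $O(\ell^{-d})$ cubes, so this settles the case $r>d$.

Now let $r=d$. Then $d\ge2$, and the derivatives of $u$ of order at most $d-1$ are $C$-Lipschitz. Put $\delta_1:=\ell$, $\delta_{j+1}:=\delta_j^{1/3}$ and $\delta:=\delta_{d-1}$. Thus $\delta$ is a fixed positive power of $\ell$, and $\delta\ge\ell$. Call a point $x\in Z$ \emph{flat} if
\[
|\partial^\alpha u(x)|\le\delta_{|\alpha|}\qquad\text{for }1\le|\alpha|\le d-1 .
\]
The inequalities with $|\alpha|=1$ hold on all of $Z$.

\emph{Points that are not flat.} Let $x\in Z$ be such a point, and consider the lowest order at which an inequality fails. This gives $1\le j\le d-2$, a derivative $w=\partial^\alpha u$ with $|\alpha|=j$, and an index $i$, such that $|w(x)|\le\delta_j$ and $|\partial_iw(x)|>\delta_{j+1}$. For small $\ell$, every cube that contains $x$ lies in
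\[
E_{\alpha,i}:=\{y\in[0,1]^d:\ |w(y)|\le C\delta_j,\ |\partial_iw(y)|\ge\delta_{j+1}/2\}.
\]
Cut a unit segment parallel to the $i$th axis into $O(1/\delta_{j+1})$ intervals, on each of which $\partial_iw$ varies by at most $\delta_{j+1}/4$. On an interval that meets $E_{\alpha,i}$, the function $w$ is monotone with $|\partial_iw|\ge\delta_{j+1}/4$. So $E_{\alpha,i}$ occupies length $O(\delta_j/\delta_{j+1})$ in that interval. By Fubini's theorem,
\[
\meas E_{\alpha,i}\le C\delta_j/\delta_{j+1}^2=C\delta_{j+1}\le C\delta .
\]
Hence the points that are not flat meet $O(\delta\ell^{-d})$ cubes. By~\eqref{eq:onecube}, they contribute $O(\delta)$ to the measure.

\emph{Flat points.} If $x$ and $y$ are flat, Taylor's formula gives
\[
|u(x)-u(y)|\le C_1\bigl(\delta+|x-y|^d\bigr)
\]
for a constant $C_1$. Among the values of $u$ at flat points, choose a maximal $2C_1\delta$-separated set $u(x_1)<\dots<u(x_M)$. By maximality, and since $\ell^{\,r}\le\delta$, the flat points contribute $O(M\delta)$ to the measure. For $i\ne j$,
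\[
|x_i-x_j|^d\ge2\delta|i-j|-\delta\ge\delta|i-j| .
\]
If $M\le\delta^{-1/2}$, then $M\delta\le\delta^{1/2}$. Otherwise, apply Proposition~\ref{prop:packing} to the points $\delta^{-1/d}x_i$. It gives $M(\log M)^d\le C/\delta$, and therefore $M\delta\le C(\log\frac1\delta)^{-d}$.

Since $\log\frac1\delta\asymp\log\frac1\ell$, all contributions are $O(\sigma(\ell))$.
\end{proof}

\section{Objectives with a long valley}\label{sec:valley}
We now construct objectives in $\cF_r$ that have a valley of width about $\ell$, slope about $\ell^{\,r-1}$ and length at least of order $\ell^{1-r}\sigma(\ell)$. Smoothness restricts the shape of such a valley: two of its points at very different heights must be far apart.

\subsection{A long curve}
\begin{prop}\label{prop:path}
For $\ell$ small enough, there are a number $S\ge c\,\ell^{1-r}\sigma(\ell)$ and a smooth curve $\Gamma:[\ell,S-\ell]\to[\frac14,\frac34]^d$ such that $\frac12\le|\Gamma'|\le1$, $|\Gamma^{(j)}|\le C_j\ell^{1-j}$ for all $j\ge1$, and
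\begin{equation}\label{eq:chord}
|s-s'|\le C\bigl(R+\ell^{1-r}R^{\,r}\bigr),\qquad\text{where }R:=|\Gamma(s)-\Gamma(s')| .
\end{equation}
\end{prop}
\begin{proof}
\emph{Ordering a grid.} Consider the grid $\{0,\dots,3^J-1\}^d$. A \emph{block of level $j$} is a product of $d$ sets of the form $\{k3^j,\dots,(k+1)3^j-1\}$. The construction of \citet{Pea90} orders the grid, from one corner to the opposite corner, so that consecutive points are neighbors and every block is an interval of the order.

We recall the induction step. Index the blocks of level $J-1$ by $a\in\{0,1,2\}^d$, and list them in serpentine order with $a_1$ varying slowest. Traverse block $a$ by a reflected copy of the previous ordering that starts at the corner $e\in\{0,1\}^d$ given by $e_i\equiv\sum_{j\ne i}a_j\pmod2$. When a step changes $a_i$, the entries $a_j$ with $j>i$ are even, and $a_i$ increases exactly when $e_i=0$. The step keeps $e_i$ and flips the other entries of $e$. So the last point of each block is a neighbor of the first point of the next.

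\emph{Spreading the grid.} Let $w_j:=\ell\,3^{jd/r}$. Put $y_0:=\frac14$ and $y_k:=y_{k-1}+w_j$, where $3^j$ is the largest power of $3$ that divides $k$. Place the grid point $(k_1,\dots,k_d)$ at $(y_{k_1},\dots,y_{k_d})$. Points in different blocks of level $j$ are then at distance at least $w_j$. The side of the whole array is
\[
\sum_{j<J}2\cdot3^{J-1-j}w_j\asymp
\begin{cases}
\ell\,3^{Jd/r},& r<d,\\
\ell J3^J,& r=d,\\
\ell\,3^J,& r>d.
\end{cases}
\]
Let $J$ be the largest integer for which the side is at most $\frac12$. In all three cases, $3^{Jd}\asymp\ell^{-r}\sigma(\ell)$.

Join consecutive points by segments, and let $\Pi:[0,S]\to[\frac14,\frac34]^d$ be the resulting polygon, parameterized by arclength. Its edges are parallel to the axes and have length at least $\ell$. Hence $S\ge(3^{Jd}-1)\ell\ge c\,\ell^{1-r}\sigma(\ell)$.

\emph{Inequality~\eqref{eq:chord} for $\Pi$.} First take two distinct vertices. Let $j+1$ be the lowest level at which they share a block, so that their distance is at least $w_j$. An edge of length $w_i$ joins two blocks of level $i$. Since blocks are intervals of the order, the shared block contains at most $3^{(j+1-i)d}$ such edges. The arc between the two vertices therefore has length at most
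\[
\sum_{i\le j}3^{(j+1-i)d}w_i\le C\ell\,3^{jd}=C\ell^{1-r}w_j^{\,r}.
\]
This proves the inequality for vertices. It is trivial for two points on one edge.

Now let $x$ and $x'$ lie on distinct edges $E$ and $E'$, and put $R:=|x-x'|$. We claim that $x$ is within distance $R$ of an endpoint of $E$. Suppose that $E$ crosses the gap $(y_{k-1},y_k)$, of width $w_j$, in the $i$th coordinate.
\begin{itemize}
\item If $E'$ does not cross the same gap in the same coordinate, then $x_i'\notin(y_{k-1},y_k)$, and the claim follows.
\item If it does, then $E$ and $E'$ join different pairs of blocks of level $j$, because two blocks are joined by at most one edge. The two edges are then separated by at least $w_j$ in another coordinate. So $R\ge w_j$, and the claim follows again.
\end{itemize}
The same holds for $x'$ and $E'$. The two endpoints so obtained are at distance at most $3R$. The inequality for vertices now gives it for $x$ and $x'$.

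\emph{Smoothing.} Let $\Gamma$ be the convolution of $\Pi$ with a standard mollifier supported in $[-\beta\ell,\beta\ell]$, where $\beta\le\frac18$ is a small constant. The upper bounds on the derivatives are immediate, and $|\Gamma-\Pi|\le\beta\ell$.

On a parameter interval of length at most $\ell/2$, the vector $\Gamma'$ is a convex combination of two fixed unit vectors, which are equal or orthogonal. Taking the inner product with their sum gives $|\Gamma'|\ge\frac12$ and $|\Gamma(s)-\Gamma(s')|\ge\frac12|s-s'|$ on that interval.

If $|s-s'|>\ell/2$, the inequality for $\Pi$ forces $|\Pi(s)-\Pi(s')|\ge c\ell$. For $\beta\le c/4$, it follows that $|\Gamma(s)-\Gamma(s')|\ge\frac12|\Pi(s)-\Pi(s')|$. So~\eqref{eq:chord} holds for $\Gamma$ in both cases.
\end{proof}

\subsection{The objective}
Use one chart to regard $[0,1]^d$ as a subset of $\St$, with the metric $g$. After a dilation by $1/\ell$, the metric coefficients are uniformly positive definite, and the derivatives of the metric and of the curve are bounded independently of $\ell$. Moreover, by~\eqref{eq:chord}, two points of $\Gamma$ at distance $R\le\ell$ have parameters within $CR$ of each other.

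The inverse function theorem therefore gives a constant $b$ with the following property. The normal exponential map of $\Gamma$, restricted to parameters in $(2\ell,S-2\ell)$ and to normal vectors of length less than $2b\ell$, is a diffeomorphism onto an open set $\cU\subset[\frac18,\frac78]^d$. In the dilated coordinates, this map and its inverse have derivatives bounded independently of $\ell$.

For $x\in\cU$, let $\pi(x)$ be the parameter of the foot point, and let $h(x)$ be the squared length of the normal vector. (If $d=1$, then $h=0$.) Then
\begin{equation}\label{eq:fermi}
|\D^j\pi|\le C\ell^{1-j},\quad |\D^jh|\le C\ell^{2-j}\quad(1\le j\le m+1),\qquad g(\grad\pi,\grad\pi)\asymp1 .
\end{equation}
By the Gauss lemma,
\begin{equation}\label{eq:gauss}
g(\grad h,\grad\pi)=0,\qquad g(\grad h,\grad h)=4h .
\end{equation}
The valley is the compact tube
\[
\cT:=\{x\in\cU:\ h(x)\le b^2\ell^2,\ 3\ell\le\pi(x)\le S-3\ell\}.
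\]
Its $c_2\ell$-neighborhood lies in $\cU$ for some constant $c_2\le1$.

\begin{prop}\label{prop:valley}
There is a constant $a$ such that, for $\ell$ small enough, some $f\in\cF_r$ satisfies
\begin{equation}\label{eq:valley}
\grad f=a\,\ell^{\,r-2}\grad h-a\,\ell^{\,r-1}\grad\pi\qquad\text{on }\cT .
\end{equation}
\end{prop}
\begin{proof}
Let $F:=\ell^{\,r-2}h-\ell^{\,r-1}\pi$ on $\cU$. By~\eqref{eq:chord}, we have $\ell^{\,r-1}S\le C$, so $|F|\le C$. By~\eqref{eq:fermi}, $|\D^jF|\le C\ell^{\,r-j}$ for $1\le j\le m+1$. We claim that, for $x,y\in\cT$, $R:=|x-y|$ and $|\alpha|\le m$,
\begin{equation}\label{eq:whitney}
\Bigl|\partial^\alpha F(y)-\sum_{|\beta|\le m-|\alpha|}\partial^{\alpha+\beta}F(x)\frac{(y-x)^\beta}{\beta!}\Bigr|\le CR^{\,r-|\alpha|}.
\end{equation}

If $R<c_2\ell$, the segment from $x$ to $y$ lies in $\cU$. Taylor's formula bounds the left-hand side by $C\ell^{\,r-m-1}R^{m+1-|\alpha|}\le CR^{\,r-|\alpha|}$.

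If $R\ge c_2\ell$, each term that contains a derivative of positive order is by itself $O(R^{\,r-|\alpha|})$. It remains to bound $F(y)-F(x)$. The foot points of $x$ and $y$ are at distance $O(R)$, so~\eqref{eq:chord} gives
\[
|F(y)-F(x)|\le C\ell^{\,r}+C\ell^{\,r-1}\bigl(R+\ell^{1-r}R^{\,r}\bigr)\le CR^{\,r}.
\]
This proves~\eqref{eq:whitney}.

Whitney's extension theorem \citep[Chapter~VI, Theorem~4]{Ste70} states that a bounded jet of order $m$ on a closed set that satisfies~\eqref{eq:whitney} is the jet of a function of class $\mathrm{Lip}(r)$ on $\R^d$. The norm of the extension is controlled by the bounds on the jet, independently of the set. We apply it on $\cT$.

Multiply the extension by a fixed cutoff that equals $1$ on $[\frac18,\frac78]^d$ and is supported in $(0,1)^d$. Extending by zero gives a function $\tilde F$ on $\St$ with $\norm{\tilde F}_r\le C$ and $\grad\tilde F=\grad F$ on $\cT$.

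Finally, let $\zeta$ be a fixed smooth function with compact support in $\Rnp_*$ that equals $1$ on $\St$. Put $f(X):=a\,\zeta(X)\tilde F(Q(X))$, extended by zero. Since $r\ge2$, this function belongs to $\cF_r$ when $a$ is a small constant.
\end{proof}

\section{Convergence rate of the landing flow}\label{sec:rate}
We first bound the time that a landing curve spends away from stationarity. We then show that the bound is attained, and state the consequences for the algorithm.

\subsection{Upper bound}
\begin{thm}[Convergence rate]\label{thm:upper}
There are constants $C,\theta_0,\epsilon_0$ such that, for every $f\in\cF_r$, every $\theta$-landing curve with $\theta\le\theta_0$, and every $0<\epsilon\le\epsilon_0$,
\[
\meas\{t\ge0:\ \norm{\Lambda(X(t))}\ge\epsilon\}\le C\,T_r(\epsilon).
\]
In particular, this holds for the landing flow from every $X_0\in\cK$.
\end{thm}
\begin{proof}
By Proposition~\ref{prop:lyap}, the function $v(t):=V(X(t))$ is locally Lipschitz and nonincreasing. Since $|V|\le C$ on $\cK$,
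\begin{equation}\label{eq:L2}
\int_0^\infty\norm{\Lambda(X(t))}^2\dd t\le C .
\end{equation}

Let $E_\epsilon:=\{t:\norm{\Lambda(X(t))}\le\epsilon\}$. By~\eqref{eq:polar}, we have $\norm G\le C\epsilon$ and $\cN\le C\epsilon^2$ on $E_\epsilon$. Hence
\[
v(E_\epsilon)\subset f\bigl(\{Q\in\St:\norm{\grad f(Q)}\le C\epsilon\}\bigr)+[0,C\epsilon^2].
\]
Define $\ell$ by $\ell^{\,r-1}=C_3\epsilon$, where $C_3$ is a large constant. For small $\epsilon$, we have $\ell<1$, and then $\ell^{\,r}\ge\ell^{\,2r-2}=C_3^2\epsilon^2$. We apply Proposition~\ref{prop:sard} in each chart and use~\eqref{eq:sigmaT}. This gives $\meas v(E_\epsilon)\le C\epsilon^2T_r(\epsilon)$.

As $v$ is monotone and locally absolutely continuous, $\int_{E_\epsilon}|\dot v|\dd t=\meas v(E_\epsilon)$. So~\eqref{eq:descent} yields
\begin{equation}\label{eq:slow}
\int_{E_\epsilon}\norm{\Lambda(X(t))}^2\dd t\le C\epsilon^2\,T_r(\epsilon)\qquad\text{for }\epsilon\le\epsilon_1,
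\end{equation}
where $\epsilon_1$ is a constant. We may take $\epsilon_1$ so small that $T_r(\epsilon)\le\frac12T_r(\epsilon/2)$ and $T_r(\epsilon)\ge1$ for all $\epsilon\le\epsilon_1$.

Let $\epsilon\le\epsilon_1$, and let $J\ge0$ be the largest integer with $2^J\epsilon\le\epsilon_1$. For $1\le j\le J$, the time during which $2^{j-1}\epsilon\le\norm\Lambda\le2^j\epsilon$ is at most $CT_r(2^j\epsilon)\le C2^{-j}T_r(\epsilon)$, by~\eqref{eq:slow}. The time during which $\norm\Lambda\ge2^J\epsilon>\epsilon_1/2$ is at most a constant, by~\eqref{eq:L2}. Adding these bounds completes the proof.
\end{proof}

Part~(i) of the next statement is the convergence theorem of \citet{GVAA22}. Here the implied constants also depend on $f$ and $X_0$.

\begin{cor}\label{cor:rates}
Let $\nabla f$ be locally Lipschitz, let $\lambda>0$, and let $X(t)$ solve~\eqref{eq:flow} from $X_0\in\Rnp_*$. Put $e(t):=\min_{s\le t}\norm{\Lambda(X(s))}$.
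\begin{enumerate}
\item[(i)] $\Lambda(X(t))\to0$, and every $\omega$-limit point is a critical point of~\eqref{eq:problem}.
\item[(ii)] If $d\ge2$ and $f|_{\St}$ is of class $\mathrm{Lip}(d)$, then $e(t)=O\bigl(t^{-1/2}(\log t)^{-d/2}\bigr)$.
\item[(iii)] If $f|_{\St}$ is of class $\mathrm{Lip}(r)$ with $r>d$, then $e(t)=O\bigl(t^{-(r-1)/(r+d-2)}\bigr)$.
\item[(iv)] If $f|_{\St}$ is $C^\infty$, then for every $q>1$ we have $\int_0^\infty\norm{\Lambda(X(t))}^q\dd t<\infty$, and $t^{1/q}e(t)$ is bounded.
\end{enumerate}
\end{cor}
\begin{proof}
Choose $\kappa$ and $L$ so that $X_0\in\cK$ and $f\in\cF_r$, with $r=2$ in part~(i). The function $t\mapsto\norm{\Lambda(X(t))}$ is Lipschitz, and it exceeds each positive level only on a set of finite measure. It therefore tends to $0$, which gives~(i).

If $t>CT_r(\epsilon)$, then $e(t)<\epsilon$. This gives~(ii) and~(iii).

For~(iv), choose $r>d$ with $1+\frac{d-1}{r-1}<q$. Since $\norm\Lambda$ is bounded on $\cK$, Theorem~\ref{thm:upper} shows that
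\[
\int_0^\infty\norm{\Lambda(X(t))}^q\dd t=q\int_0^\infty\epsilon^{q-1}\meas\{t:\norm{\Lambda(X(t))}\ge\epsilon\}\dd\epsilon<\infty .
\]
This integral is an upper bound for $t\,e(t)^q$.
\end{proof}

\subsection{Lower bound}
\begin{thm}[Sharpness]\label{thm:lower}
There are constants $c,\theta_0,\epsilon_0$ with the following property. For every $0<\epsilon\le\epsilon_0$, there are $f\in\cF_r$ and an open set $\mathcal O\subset\cK$ that meets $\St$, such that every $\theta$-landing curve with $\theta\le\theta_0$ and $X(0)\in\mathcal O$ satisfies
\[
\norm{\Lambda(X(t))}\ge\epsilon\qquad\text{for all }0\le t\le c\,T_r(\epsilon).
\]
\end{thm}
\begin{proof}
Take $f$ from Proposition~\ref{prop:valley}, with $\ell$ small. Let $\nu\le1$ be a constant to be chosen, and set
\[
\mathcal R:=\{X\in\Rnp_*:\ Q(X)\in\cT,\ \Delta(X)\le\nu\ell^{\,r-1}\}.
\]
For small $\ell$, this set lies in $\cK$. We evaluate $\pi$ and $h$ at $Q(X)$. By~\eqref{eq:fermi}--\eqref{eq:valley}, we have $\norm G\asymp\ell^{\,r-1}$ on $\mathcal R$. So~\eqref{eq:polar} gives
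\begin{equation}\label{eq:size}
c_4\,\ell^{\,r-1}\le\norm{\Lambda}\le C\ell^{\,r-1}\qquad\text{on }\mathcal R .
\end{equation}

While a $\theta$-landing curve is in $\mathcal R$, its polar factor satisfies $\dot Q=-G+O((\nu+\theta)\ell^{\,r-1})$, again by~\eqref{eq:polar}. Using~\eqref{eq:fermi}--\eqref{eq:valley}, we obtain almost everywhere
\begin{align*}
\dot\pi&=a\,\ell^{\,r-1}g(\grad\pi,\grad\pi)+O\bigl((\nu+\theta)\ell^{\,r-1}\bigr),\\
\dot h&=-4a\,\ell^{\,r-2}h+O\bigl((\nu+\theta)\ell^{\,r}\bigr),\\
\dot\cN&\le-\lambda\kappa^{-1}\Delta^2+C\theta\ell^{\,r-1}\Delta .
\end{align*}
The constants here and in~\eqref{eq:size} do not depend on $\nu$, $\theta$ or $\ell$. Choose first $\nu$ and then $\theta_0$ so small that
\[
0<\dot\pi\le C\ell^{\,r-1},\qquad
\dot h<0\ \text{ if }h\ge\tfrac12b^2\ell^2,\qquad
\dot\cN<0\ \text{ if }\Delta\ge\tfrac12\nu\ell^{\,r-1}.
\]

Let $\mathcal O$ be the set of $X\in\Rnp_*$ with $Q(X)\in\cU$ and
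\[
3\ell<\pi<4\ell,\qquad h<\tfrac12b^2\ell^2,\qquad \Delta<\tfrac12\nu\ell^{\,r-1}.
\]
Consider a curve that starts in $\mathcal O$, and recall that $\cN=\Delta^2/4$. As long as the curve stays in $\mathcal R$, it keeps $\pi>3\ell$, $h\le\frac12b^2\ell^2$ and $\Delta\le\frac12\nu\ell^{\,r-1}$. It can therefore leave $\mathcal R$ only where $\pi=S-3\ell$. Since $S/\ell\to\infty$ as $\ell\to0$, this takes time at least
\[
\frac{S-7\ell}{C\ell^{\,r-1}}\ge c\,\ell^{\,2-2r}\sigma(\ell).
\]
Choose $\ell$ so that $c_4\ell^{\,r-1}=\epsilon$. The result follows from~\eqref{eq:size} and~\eqref{eq:sigmaT}.
\end{proof}

These objectives are of class $\mathrm{Lip}(r)$ on all of $\Rnp$, with bounded norm. Assuming the same smoothness off the manifold would therefore not improve Theorem~\ref{thm:upper}. They depend on $\epsilon$, as is usual for worst-case bounds, but a single objective comes arbitrarily close.

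\begin{cor}
Let $\omega(\epsilon)\to0$ as $\epsilon\to0$. There are one function $f\in\cF_r$, a sequence $\epsilon_i\to0$ and points $Y_i\in\St$ such that the landing flow from $Y_i$ has $\norm\Lambda\ge\epsilon_i$ up to time $\omega(\epsilon_i)T_r(\epsilon_i)$.
\end{cor}
\begin{proof}
The construction works in any chart, with constants that depend on the chart. Take a sequence of charts with disjoint images. In the $i$th chart, apply Theorem~\ref{thm:lower} with $2^{-i}L$ in place of $L$, and let $c^{(i)}$ be the resulting constant. Choose an admissible $\epsilon_i\le1/i$ with $\omega(\epsilon_i)\le c^{(i)}$. Let $f_i$ be the corresponding objective, and let $Y_i\in\mathcal O\cap\St$.

Then $f:=\sum_{i\ge1}f_i$ belongs to $\cF_r$ and equals $f_i$ on the image of the $i$th chart. On $\St$, the landing flow is the gradient flow of the restriction of the objective. So the flows of $f$ and $f_i$ from $Y_i$ agree as long as the latter stays in its valley.
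\end{proof}

\subsection{The landing algorithm}
\begin{cor}[Iteration complexity]
There are constants $c,C,\eta_0,\epsilon_0$ such that the following holds for $0<\eta\le\eta_0$ and $0<\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(i)] For all $f\in\cF_r$ and $X_0\in\cK$, at most $CT_r(\epsilon)/\eta$ indices $j$ have $\norm{\Lambda(X_j)}\ge\epsilon$.
\item[(ii)] For some $f\in\cF_r$ and all $X_0$ in a nonempty open set, $\norm{\Lambda(X_j)}\ge\epsilon$ for every $j\le cT_r(\epsilon)/\eta$.
\end{enumerate}
\end{cor}
\begin{proof}
By Proposition~\ref{prop:curves}, the interpolated iterates form a $\theta_0$-landing curve when $\eta_0$ is small. Each index counted in~(i) contributes a time interval of length $\eta$ on which $\norm\Lambda\ge\epsilon/2$. So~(i) follows from Theorem~\ref{thm:upper}. Part~(ii) is Theorem~\ref{thm:lower} at the times $t=j\eta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
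We have turned the convergence theorem for the landing flow into a rate that is sharp up to constant factors, for every Stiefel manifold and every smoothness $r\ge2$, in continuous and in discrete time. The order $\epsilon^{-2}$ is exact when the smoothness is below the dimension of the manifold. It drops by the factor $\log^d(1/\epsilon)$ when the two are equal, and it approaches $\epsilon^{-1}$ as the smoothness grows.

The statements are asymptotic in $\epsilon$, and the constants given by the proofs grow quickly with the dimension. Their best dependence on $d$, and on $\lambda$ as $\lambda\to0$, remains to be determined.

\end{document}
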